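\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}

\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\mcl}[1]{\mathcal{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\gL}{\gamma_{\mathrm{LPI}}}
\newcommand{\gP}{\gamma_{\mathrm{PDE}}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}

\title{\bf Corner Singularities and False $L_2$-Gain Certificates\\ from Linear PI Inequalities for 2D PDEs}
\author{Claude}
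\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine what is certified by the Linear Partial Integral (PI) Inequality (LPI) of Jagt and Peet for the $L_2$-gain of a 2D Partial Differential Equation (PDE). We assume homogeneous boundary conditions, finitely many inputs and bounded outputs, and no feedthrough. We first prove a converse theorem. Over PI operators with square-integrable kernels, the LPI is strictly feasible at $\gamma$ if and only if a G\aa rding-type inequality holds and some exponentially stable system with the same Partial Integral Equation (PIE) has gain below $\gamma$. This system need not be the PDE. For stable, strongly parabolic Dirichlet problems on a square, we show that the LPI bounds the gain of mild solutions, for all input and output operators, if and only if the domain used by the PIE is a core of the generator. Corner singularities can destroy this property: we give a constant-coefficient system with infinite gain whose LPI is feasible for every $\gamma>0$. For such parabolic problems with polynomial data, the associated semidefinite program reproduces the false bounds at high degree under any positive operator-norm residual, although we prove that exact polynomial certificates remain valid. Finally, we show that a more recent LPI for stability holds exactly, with a polynomial operator, for an unstable scalar self-adjoint equation of fourth order.
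\end{abstract}

\section{INTRODUCTION}

Robust design for a system governed by a Partial Differential Equation (PDE) starts from a bound on its response to disturbances. Consider, for example, the KISS model~\cite{holmes} of a population density on $\Omega=[0,1]^2$,
\begin{equation}\label{eq:kiss}
\dot u_1(t)=\Delta u_1(t)+\lambda u_1(t)+w(t),\qquad z(t)=\int_\Omega u_1(t)\,dx\,dy,\qquad u_1(t)|_{\partial\Omega}=0 .
\end{equation}
The $L_2$-gain of this system is the supremum of $\|z\|_{L_2}/\|w\|_{L_2}$ from zero initial state. It is finite exactly when $\lambda<2\pi^2$.

For ordinary differential equations, such gains are characterized by a linear matrix inequality. Jagt and Peet~\cite{JP22} carried this test over to 2D PDEs. They restrict the state $\bu$ to a space $X$ of functions that satisfy the boundary conditions and have a square-integrable mixed derivative $\bv=\partial_x^2\partial_y^2\bu$. Then $\bu=\mcl T\bv$ for a Partial Integral (PI) operator $\mcl T$, and the PDE becomes a Partial Integral Equation (PIE) in $\bv$. The dissipation inequality for a storage function $\ip{\bu}{\mcl P\bu}$ becomes a Linear PI Inequality (LPI) in $\mcl P$, which is tested by semidefinite programming (SDP). The approach has since been used for estimator synthesis~\cite{JP24}, and the representation has been extended to any number of spatial variables~\cite{JP25}.

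However, two questions remain. The first is whether the LPI is necessary for a gain bound. The second is whether it is sufficient. The second may appear to be settled by~\cite[Lem.~8]{JP22}, but that lemma, which is correct as stated, concerns only solutions that stay in $X$. In 2D there may be none. As we show in Example~\ref{ex:vacuous}, even System~\eqref{eq:kiss} has no solution in the sense of~\cite{JP22} unless $w\equiv0$. The response of the PDE is its mild solution, which the lemma does not cover. Recent work avoids the issue by assuming that classical solutions exist~\cite{Peet26}, or, in 1D, by verifying that $X$ is the full domain of the generator~\cite{JP26}. In 2D, the latter property fails already for the heat equation.

In this paper, we answer both questions, for homogeneous boundary conditions, bounded outputs and no feedthrough. To see what can happen, attach to~\eqref{eq:kiss} the two equations
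\begin{equation}\label{eq:sensor}
\begin{aligned}
\dot u_2&=\Delta u_2-\beta\,\partial_x\partial_y u_3-\kappa u_2+u_1+w,\\
\dot u_3&=\Delta u_3+\beta\,\partial_x\partial_y u_2-\kappa u_3,
\end{aligned}
\qquad u_2|_{\partial\Omega}=u_3|_{\partial\Omega}=0 ,
\end{equation}
with $\kappa\ge0$. The added subsystem is stable, and it influences neither $u_1$ nor $z$. The coupled system is well-posed and belongs to the class of~\cite{JP22}. Let $\beta_c:=2\sinh(\pi/2)\approx4.60$. We prove that the LPI recovers the exact gain if $|\beta|<\beta_c$. If instead $|\beta|>\beta_c$, $\lambda<5\pi^2$ and $\kappa$ is large, then the LPI is feasible for \emph{every} $\gamma>0$. This includes the range $2\pi^2\le\lambda<5\pi^2$, where the true gain is infinite. Here, as in~\cite[Lem.~8]{JP22}, the kernels of $\mcl P$ may be any square-integrable functions.

The reason is that a PIE need not determine a unique semigroup, and the LPI returns the smallest gain among all stable systems that share the PIE. When solutions are singular at a corner, the intensity of the singularity vanishes on $X$. It can therefore be used as a noise-free measurement without changing the PIE. The LPI then bounds the error of an estimator built from this measurement, and not the output of the PDE.

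The analytic tools behind this explanation are classical. Dissipative extensions go back to Phillips~\cite{Phillips}, and the theory of corner singularities to Kondrat'ev~\cite{Kondratiev}; see also~\cite{Dauge,KMR}. We claim no novelty for the corner exponents of our examples. It is also known that imposing too much regularity near a corner can select the wrong solution of a static problem, as for Maxwell's equations~\cite{CD} and hinged plates~\cite{NS}. Our estimator follows the standard observation that minimum-phase model matching problems have optimal value zero~\cite{FZ}. What appears to be new is the characterization of the LPI, the resulting criterion for its validity, and the false certificates.

The paper is organized as follows. In Section~\ref{sec:converse}, we prove the converse theorem, for PDEs of any type. In Section~\ref{sec:corner}, we turn to strongly parabolic Dirichlet problems and give a necessary and sufficient condition for validity of the LPI in the stable case. In Section~\ref{sec:sdp}, we show which consequences reach the SDP. Exact polynomial certificates are valid for these problems, approximate ones need not be, and the dual LPI can be infeasible for a stable system. Finally, in Section~\ref{sec:examples}, we treat the system above and a clamped plate. The plate shows that the protection offered by polynomial kernels is lost for the more general Lyapunov functions of~\cite{Peet26}.

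\section{Preliminaries}

\subsection{Notation}

Let $H:=L_2^n[\Omega]$ be the space of $\R^n$-valued square-integrable functions, with inner product $\ip{\cdot}{\cdot}$ and norm $\|\cdot\|$. Spaces and operators are complexified when we discuss spectra and transfer functions. We write $H^k$ and $H_0^k$ for the usual Sobolev spaces, and $W_k$ for the functions with $\partial_x^i\partial_y^j\bu\in L_2$ for all $i,j\le k$. We set $(\phi\otimes\psi)\bu:=\ip{\psi}{\bu}\phi$. A self-adjoint operator $\mcl P$ is \emph{coercive} if $\mcl P\ge\epsilon I$ for some $\epsilon>0$. \emph{Stable} means exponentially stable.

PI operators are bounded operators built from multipliers and Volterra integrals in $x$ and $y$, with square-integrable parameters~\cite[Sec.~II]{JP22}. We call a PI operator \emph{polynomial} if all its parameters are polynomials. We need three facts. Finite-rank operators are PI operators. Polynomial PI operators form a $*$-algebra and map polynomials to polynomials. Lastly, a polynomial PI operator on $H$ is a finite sum of products of a matrix, a 1D polynomial PI operator in $x$, and one in $y$.

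\subsection{The LPI for $L_2$-Gain Analysis}

We consider PDEs of the form
\begin{equation}\label{eq:pde}
\dot\bu(t)=A\bu(t)+Bw(t),\qquad z(t)=C\bu(t),\qquad \bu(0)=0,
\end{equation}
where $A$ is a differential operator, and $B:\R^{n_w}\to H$ and $C:H\to\R^{n_z}$ are bounded. Homogeneous boundary conditions and regularity constraints define a dense subspace $X\subset H$. The PIE representation provides a PI operator $\mcl T$ that maps $H$ bijectively onto $X$, such that $\mcl A:=A\mcl T$ is also a PI operator. The LPI of~\cite[Lem.~8]{JP22} asks for a coercive PI operator $\mcl P$ with
\begin{equation}\label{eq:lpi}
\mcl Q_\gamma(\mcl P):=\begin{bmatrix}-\gamma I&0&C\mcl T\\0&-\gamma I&B^*\mcl P\mcl T\\ \mcl T^*C^*&\mcl T^*\mcl PB&\mcl A^*\mcl P\mcl T+\mcl T^*\mcl P\mcl A\end{bmatrix}\le0 .
\end{equation}
By a Schur complement, \eqref{eq:lpi} holds if and only if $F_\gamma(\mcl P,\bu)\le0$ for all $\bu\in X$, where
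\[
F_\gamma(\mcl P,\bu):=2\ip{\mcl P\bu}{A\bu}+\gamma^{-1}\|B^*\mcl P\bu\|^2+\gamma^{-1}\|C\bu\|^2 .
\]

\begin{defn}
The LPI is \emph{strictly feasible} at $\gamma>0$ if there exist a coercive PI operator $\mcl P$ and $\delta>0$ with $F_\gamma(\mcl P,\bu)\le-\delta\|\bu\|^2$ for all $\bu\in X$. We denote the infimum of such $\gamma$ by $\gL\in[0,\infty]$.
\end{defn}

When the PDE is well-posed, we also write $A$ for the generator of its $C_0$-semigroup, so that $X\subseteq D(A)$. We denote the $L_2$-gain of its mild solutions by $\gP\in[0,\infty]$. Let $\bar X$ be the closure of $X$ in the graph norm of $D(A)$. The space $X$ is a \emph{core} if $\bar X=D(A)$.

\begin{lem}\label{lem:diss}
Let $A$ be a generator, and let $\mcl P=\mcl P^*\ge0$ be bounded. If $F_\gamma(\mcl P,\bu)\le0$ for all $\bu\in D(A)$, then $\gP\le\gamma$. If $X$ is a core, it suffices that the inequality holds on $X$.
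\end{lem}

\begin{proof}
For continuously differentiable $w$, the mild solution is classical, and
\[
\tfrac{d}{dt}\ip{\bu}{\mcl P\bu}=2\ip{\mcl P\bu}{A\bu}+2w^TB^*\mcl P\bu\le\gamma\|w\|^2-\gamma^{-1}\|z\|^2 .
\]
Integrating over a finite horizon and using density of such inputs gives the bound. The last claim holds because $F_\gamma(\mcl P,\cdot)$ is continuous in the graph norm.
\end{proof}

\subsection{Strongly Parabolic Systems}

We call the PDE \emph{strongly parabolic} if
\[
A=\sum_{i+j\le2}A_{ij}(x,y)\,\partial_x^i\partial_y^j,\qquad X=W_2\cap H_0^1,
\]
where the matrices $A_{ij}$ are polynomial, and the symmetric part of $A_{20}\xi^2+A_{11}\xi\eta+A_{02}\eta^2$ is positive definite on $\Omega$ for all real $(\xi,\eta)\ne0$. Thus the term includes Dirichlet boundary conditions. Integration by parts gives a bounded bilinear form $a$ on $H^1$ such that, for $\bu\in X$ and $\phi\in H^1$,
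\begin{equation}\label{eq:green}
\ip{\phi}{A\bu}=-a(\bu,\phi)+\int_{\partial\Omega}\phi^TA_{\rm n}\,\partial_{\rm n}\bu .
\end{equation}
Here $A_{\rm n}=A_{20}$ on the vertical edges, and $A_{\rm n}=A_{02}$ on the horizontal ones. G\aa rding's inequality states that
\begin{equation}\label{eq:garding}
a(\bu,\bu)\ge\alpha\|\bu\|_{H^1}^2-c_0\|\bu\|^2\qquad\text{on }H_0^1,
\end{equation}
for some $\alpha,c_0>0$. Hence $A$, with $D(A)=\{\bu\in H_0^1: A\bu\in H\}$, generates an analytic semigroup and has compact resolvent.

A number $\nu\in\C$ is a \emph{corner exponent} if the principal part of $A$, frozen at some corner, annihilates a nonzero function $r^\nu\Phi(\theta)$ that vanishes on the two adjacent edges. Here $(r,\theta)$ are polar coordinates at the corner. We recall the following result.

\begin{prop}[\cite{Kondratiev,Dauge}]\label{prop:kondratiev}
Suppose the PDE is strongly parabolic and no corner exponent has real part $1$. Then $H^2\cap H_0^1$ is closed in $D(A)$, and it equals $D(A)$ if and only if no corner exponent satisfies $0<\re\nu<1$.
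\end{prop}

Finite sine series lie in $X$ and are dense in $H^2\cap H_0^1$. In the setting of the proposition, therefore, $X$ is a core if and only if the strip $0<\re\nu<1$ is free of exponents. Even then, $X$ may contain no solutions.

\begin{example}\label{ex:vacuous}
Suppose $u_1=\mcl Tv$ solves~\eqref{eq:kiss}, with $v$ differentiable in $L_2$ as required in~\cite{JP22}. Let $\psi_j=\sin(j\pi x)\sin(j\pi y)$ with $j$ odd. Then $\ip{u_1}{\psi_j}=(j\pi)^{-4}\ip{v}{\psi_j}$ and $\ip{1}{\psi_j}=4(j\pi)^{-2}$. Testing the PDE against $\psi_j$ gives
\[
4w(t)=2\ip{v(t)}{\psi_j}+(j\pi)^{-2}\ip{\dot v(t)-\lambda v(t)}{\psi_j}.
\]
The right-hand side tends to zero as $j\to\infty$, so $w\equiv0$.
\end{example}

\section{A Converse Theorem for the $L_2$-Gain LPI}\label{sec:converse}

In this section, we characterize strict feasibility of the LPI. We use neither parabolicity nor the number of spatial variables. The LPI depends on $A$ only through its action on $X$, which motivates the following definition.

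\begin{defn}[Realization]
A \emph{realization} of the PIE consists of a Hilbert space $\tilde H$ containing $H$ as a closed subspace, a generator $\tilde A$ on $\tilde H$, and a bounded operator $\tilde C:\tilde H\to\R^{n_z}$, such that
\[
X\subseteq D(\tilde A),\qquad \tilde A\bu=A\bu,\qquad \tilde C\bu=C\bu\qquad\text{for all }\bu\in X .
\]
If $\tilde A$ is stable, the \emph{gain} of the realization is the $H_\infty$ norm of $\tilde C(s-\tilde A)^{-1}B$.
\end{defn}

A well-posed PDE is a realization of its own PIE. We also need a condition that does not involve $B$, $C$ or $\gamma$.

\begin{defn}[Condition (G)]
Condition (G) holds if there exist a coercive PI operator $\mcl P_1$ and a bounded operator $\Pi:H\to\R^k$ such that
\[
2\ip{\mcl P_1\bu}{A\bu}\le-\|\bu\|^2+\|\Pi\bu\|^2\qquad\text{for all }\bu\in X .
\]
\end{defn}

Strongly parabolic systems satisfy (G) with $\mcl P_1=I$. Indeed, let $\Pi_k$ project onto the first $k$ Dirichlet eigenfunctions. For large $k$, we have $(2c_0+1)\|(I-\Pi_k)\bu\|^2\le2\alpha\|\bu\|_{H^1}^2$ on $H_0^1$, and (G) follows from~\eqref{eq:garding}.

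\begin{thm}\label{thm:converse}
For $\gamma>0$, the following are equivalent.
\begin{enumerate}
\item The LPI is strictly feasible at $\gamma$.
\item Condition (G) holds, and some stable realization has gain less than $\gamma$.
\end{enumerate}
In 1, one may take $\mcl P=\epsilon\mcl P_1+\mcl K$, with $\mcl P_1$ any operator as in (G), $\epsilon>0$, and $\mcl K\ge0$ of finite rank. In 2, one may take $\tilde H=H$.
\end{thm}

\begin{proof}
Suppose 1 holds with $\mcl P$ and $\delta$. Then (G) holds with $\mcl P_1=\mcl P/\delta$ and $\Pi=0$. Since $B^*\mcl P$ and $C$ are bounded, there is $\gamma'<\gamma$ with $F_{\gamma'}(\mcl P,\bu)\le-\frac\delta2\|\bu\|^2$ on $X$. Let
\[
R:=\gamma'^{-1}(\mcl PBB^*\mcl P+C^*C)+\tfrac\delta2I .
\]
The operator $A+\frac12\mcl P^{-1}R$, with dense domain $X$, is dissipative for the inner product $\ip{\cdot}{\mcl P\,\cdot}$. By Phillips' theorem~\cite{Phillips}, it has an extension $\Lambda$ that generates a contraction semigroup for this inner product. The bounded perturbation $\tilde A:=\Lambda-\frac12\mcl P^{-1}R$ is a generator that agrees with $A$ on $X$, and
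\[
2\ip{\mcl P\bu}{\tilde A\bu}\le-\ip{R\bu}{\bu}\qquad\text{for all }\bu\in D(\tilde A).
\]
Hence $\tilde A$ is stable, and its gain is at most $\gamma'$ by Lemma~\ref{lem:diss}.

Conversely, suppose 2 holds, and fix $\gamma'<\gamma$ larger than the gain of the realization. Extend $\Pi$ by zero on $\tilde H\ominus H$. For small $\epsilon>0$, the gain to the enlarged output $(\tilde C\bu,\sqrt{\gamma'\epsilon}\,\Pi\bu)$ is still less than $\gamma'$. By the strict bounded real lemma~\cite{Curtain}, there is then a bounded $P_0\ge0$ on $\tilde H$ such that, on $D(\tilde A)$,
\[
2\ip{P_0\bu}{\tilde A\bu}+\ip{R\bu}{\bu}=0,\qquad\text{where now}\quad R:=\gamma'^{-1}(P_0BB^*P_0+\tilde C^*\tilde C)+\epsilon\Pi^*\Pi .
\]
The operator $R$ is nonnegative and has finite rank, say $R=\sum_j\rho_j\otimes\rho_j$. Stability gives $P_0=\int_0^\infty e^{t\tilde A^*}Re^{t\tilde A}dt$.

We claim that there is a finite-rank operator $K\ge0$ with
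\begin{equation}\label{eq:approx}
\|K-P_0\|\le\epsilon^2,\qquad 2\ip{K\bu}{\tilde A\bu}+\ip{R\bu}{\bu}\le\epsilon^2\|\bu\|^2\quad\text{on }D(\tilde A).
\end{equation}
To see this, replace each $\rho_j$ by a nearby $\rho_j'\in D(\tilde A^*)$. This changes $R$ and the integral for $P_0$ arbitrarily little in norm. The curves $\phi_j(t):=e^{t\tilde A^*}\rho_j'$ and their derivatives $\dot\phi_j=\tilde A^*\phi_j$ are continuous and decay exponentially. So the integrals
\[
\int_0^\infty\phi_j\otimes\phi_j\,dt\qquad\text{and}\qquad\int_0^\infty(\dot\phi_j\otimes\phi_j+\phi_j\otimes\dot\phi_j)\,dt=-\rho_j'\otimes\rho_j'
\]
are norm limits of common finite Riemann sums. Let $K$ be such a sum for the first integral, added over $j$. Then $2\ip{K\bu}{\tilde A\bu}$ is the quadratic form of the corresponding sum for the second integral, and~\eqref{eq:approx} follows.

Let $\mcl K$ be the compression of $K$ to $H$, and set $\mcl P:=\epsilon\mcl P_1+\mcl K$. This is a coercive PI operator. For $\bu\in X$, we have $\ip{\mcl K\bu}{A\bu}=\ip{K\bu}{\tilde A\bu}$ and $B^*\mcl K\bu=B^*K\bu$. Using $\|p+q\|^2/\gamma\le\|p\|^2/\gamma'+\|q\|^2/(\gamma-\gamma')$, we also have
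\[
\gamma^{-1}\|B^*\mcl P\bu\|^2\le\gamma'^{-1}\|B^*P_0\bu\|^2+\frac{\|B\|^2(\epsilon^2+\epsilon\|\mcl P_1\|)^2}{\gamma-\gamma'}\|\bu\|^2 .
\]
Combining this bound with (G) and~\eqref{eq:approx}, we obtain
\[
F_\gamma(\mcl P,\bu)\le\Bigl[-\epsilon+\epsilon^2+\frac{\|B\|^2(\epsilon^2+\epsilon\|\mcl P_1\|)^2}{\gamma-\gamma'}\Bigr]\|\bu\|^2 .
\]
The bracket is negative for small $\epsilon$.
\end{proof}

Theorem~\ref{thm:converse} shows that, under (G), $\gL$ is the infimum of the gains of all stable realizations. In particular, the LPI is not conservative, and any error it makes is on the unsafe side.

\begin{cor}\label{cor:core}
Suppose the PDE is well-posed and (G) holds. If the PDE is stable, then $\gL\le\gP$, with equality if $X$ is a core. If the PDE is not stable and $X$ is a core, then $\gL=\infty$.
\end{cor}

\begin{proof}
Apply Theorem~\ref{thm:converse} with the PDE as realization, and use Lemma~\ref{lem:diss}. If $X$ is a core, a strict certificate extends to $D(A)$ and so implies stability.
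\end{proof}

\section{Corner Singularities and False Certificates}\label{sec:corner}

Having identified the quantity computed by the LPI, we now show that it can lie far below the gain of the PDE. Let $\mcl S$ be the set of bounded real linear functionals on $D(A)$ that vanish on $X$. Their common kernel is $\bar X$. In the setting of Proposition~\ref{prop:kondratiev}, they measure the intensities of the corner singularities.

\subsection{A Condition Under Which Every Gain Is Certified}

\begin{thm}\label{thm:collapse}
Let the PDE be strongly parabolic, and not necessarily stable. Suppose that
\begin{equation}\label{eq:nozero}
s\bu=A\bu+Bw,\quad \bu\in\bar X,\quad w\in\C^{n_w},\quad \re s\ge0\qquad\Longrightarrow\qquad \bu=0,\quad w=0 .
\end{equation}
Then, for every $C$, the LPI is strictly feasible at every $\gamma>0$.
\end{thm}

\begin{proof}
By Theorem~\ref{thm:converse}, it suffices to construct stable realizations with arbitrarily small gain. We twice use the fact that an analytic generator on a Hilbert space remains one after a relatively bounded perturbation of finite rank~\cite[Sec.~III.2]{EN}.

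\emph{Step 1: Stabilization.} Let $E\subset D(A)$ be the finite-dimensional spectral subspace of $A$ for the eigenvalues with $\re s\ge0$. Stack finitely many functionals from $\mcl S$ into a map $S_0$ with $E\cap\ker S_0=E\cap\bar X$. By~\eqref{eq:nozero} with $w=0$ and the Hautus test, the pair $(A|_E,S_0|_E)$ is observable. Choose $L$, with range in $E$, such that $(A+LS_0)|_E$ is Hurwitz.

The operator $A_1:=A+LS_0$ on $D(A)$ generates an analytic semigroup and has compact resolvent. It is block triangular with respect to $E$ and the complementary spectral subspace, so it has no eigenvalue with $\re s\ge0$. Thus $A_1$ is stable, and it agrees with $A$ on $\bar X$. It follows that $U(s):=(s-A_1)^{-1}B$, with values in the operators from $\C^{n_w}$ to $D(A)$, is analytic and bounded on a sector $|\arg s|\le\theta_1$ with $\theta_1>\pi/2$. It tends to zero at infinity, because $A_1(s-A_1)^{-1}\to0$ strongly.

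\emph{Step 2: The intensities have no common inner factor.} Let $\mathfrak A$ be the algebra of functions that are analytic for $\re s>0$ and continuous on $\{\re s\ge0\}\cup\{\infty\}$, with the supremum norm. Let $\mathfrak J$ be the closed ideal generated by all functions $\det(SU)$, where $S$ stacks $n_w$ functionals from $\mcl S$.

If $\re s\ge0$ and $\bu=U(s)w\in\bar X$, then $s\bu=A\bu+Bw$, so $w=0$. Hence some determinant is nonzero at $s$, and the only common zero of $\mathfrak J$ is $\infty$. The Beurling--Rudin theorem~\cite[Ch.~6]{Hoffman} describes a nonzero closed ideal by its common boundary zeros and its common inner factor. Here it gives
\[
\mathfrak J=e^{-\tau s}\{f\in\mathfrak A: f(\infty)=0\}\qquad\text{for some }\tau\ge0 .
\]
Suppose $\tau>0$, and let $d$ be one of the determinants. With $p:=2\theta_1/\pi>1$, the function $d(s^p)$ is bounded and analytic for $\re s>0$, and it is $O(e^{-\tau s^p})$ on the positive axis. By the Phragm\'en--Lindel\"of principle, it vanishes identically. This is impossible for every $d$, so $\tau=0$.

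\emph{Step 3: Approximation of the output.} By Step~2, each entry of $G:=CU$ lies in $\mathfrak J$. Since $\det(SU)I=\operatorname{adj}(SU)\,SU$, it follows that for any $\gamma>0$ there exist a finite stack $S$ of functionals from $\mcl S$ and a matrix $\Psi$ over $\mathfrak A$ with
\begin{equation}\label{eq:matching}
\|G-\Psi SU\|_\infty<\gamma .
\end{equation}
We may approximate $\Psi$ by polynomials in $(1-s)/(1+s)$, and then average it with $\overline{\Psi(\bar s)}$, so that it is stable and real rational. Since $SU(\infty)=0$, we may also multiply it by $N/(s+N)$ for large $N$. Hence we can assume that $\Psi(s)=C_f(s-A_f)^{-1}B_f$, with real matrices and $A_f\in\R^{q\times q}$ Hurwitz.

\emph{Step 4: The realization.} On $\tilde H:=H\times\R^q$, with $D(\tilde A):=D(A)\times\R^q$, define
\[
\tilde A\begin{bmatrix}\bu\\\xi\end{bmatrix}:=\begin{bmatrix}A_1\bu\\A_f\xi+B_fS\bu\end{bmatrix},\qquad
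\tilde C\begin{bmatrix}\bu\\\xi\end{bmatrix}:=C\bu-C_f\xi .
\]
As in Step~1, $\tilde A$ is a stable analytic generator. Since $S_0$ and $S$ vanish on $X$, this is a realization. Its transfer function is $G-\Psi SU$, so its gain is less than $\gamma$.
\end{proof}

\subsection{A Necessary and Sufficient Condition for Validity}

We next show that, for a stable system, every failure of the core property leads to false certificates.

\begin{thm}\label{thm:criterion}
Let the PDE be strongly parabolic and stable.
\begin{enumerate}
\item If $X$ is a core, then for all $B$ and $C$, feasibility of~\eqref{eq:lpi} implies $\gP\le\gamma$, and $\gL=\gP$.
\item If $X$ is not a core, then for every $\vartheta>0$ there exist $B$ and $C$ with polynomial parameters and $n_w=n_z=1$ such that $\gL<\vartheta\gP$.
\end{enumerate}
If no corner exponent has real part $1$, case 2 occurs exactly when some corner exponent has $0<\re\nu<1$.
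\end{thm}

\begin{proof}
Part 1 follows from Lemma~\ref{lem:diss} and Corollary~\ref{cor:core}, and the last claim from Proposition~\ref{prop:kondratiev}.

For part 2, we first show that the generalized eigenfunctions of $A$ span a dense subspace of $D(A)$. By~\eqref{eq:garding}, the numerical range of $K:=(c_0-A)^{-1}$ lies in a sector of opening $\pi/p$ for some $p>1$. The operator $K$ factors through the embeddings $H\to H^{-1}$ and $H_0^1\to H$, whose singular values are $O(j^{-1/2})$ in 2D. So the singular values of $K$ are $O(j^{-1})=o(j^{-1/p})$. These two properties imply that the generalized eigenfunctions of $K$ span a dense subspace of $H$~\cite[Thm.~V.6.1]{GK}. Applying $K$ gives density in $D(A)$.

Now take a nonzero $S\in\mcl S$. There is a generalized eigenfunction $\psi$, with eigenvalue $\mu$, such that $S\psi\ne0$. We take $\psi$ real if $\mu$ is real. Replace $\psi$ by the last vector $(A-\mu)^j\psi$ on which $S$ is nonzero. Then $S(s-A)^{-1}\psi=S\psi/(s-\mu)$. If $\mu$ is real, let $B_0:=\psi$. Otherwise, scale $\psi$ so that $S\psi=i$ and let $B_0:=\re\psi$, which gives
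\[
S(s-A)^{-1}B_0=\frac{-\im\mu}{(s-\mu)(s-\bar\mu)} .
\]
In either case, $S(s-A)^{-1}B_0\ne0$ for $\re s\ge0$, so~\eqref{eq:nozero} holds for $B_0$.

Choose a polynomial $C$ with $CA^{-1}B_0\ne0$. The PDE then has gain $g>0$. By Theorem~\ref{thm:collapse}, the LPI is strictly feasible at $\vartheta g/2$. Strict feasibility persists under small perturbations of $B_0$ in $H$, and the gain of the PDE depends continuously on $B_0$. We may therefore replace $B_0$ by a nearby polynomial.
\end{proof}

\section{Consequences for Semidefinite Programming}\label{sec:sdp}

The certificates of Section~\ref{sec:corner} have square-integrable kernels, whereas the SDP of~\cite{JP22} searches over polynomials. In this section, we determine how much this restriction helps.

\subsection{Exact Polynomial Certificates}

The following result shows that exact solutions of the SDP are valid for mild solutions, whether or not $X$ is a core.

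\begin{prop}\label{prop:poly}
Let the PDE be strongly parabolic, let $\mcl P=\mcl P^*\ge0$ be a polynomial PI operator, and let $\delta\ge0$. If $F_\gamma(\mcl P,\bu)\le\delta\|\bu\|_{H^1}^2$ for all $\bu\in X$, then $\mcl P$ maps $H_0^1$ into itself, and the same inequality holds on $D(A)$. In particular, if $\delta=0$, then $\gP\le\gamma$.
\end{prop}

\begin{proof}
A 1D polynomial PI operator is bounded on $L_2[0,1]$ and on $H^1[0,1]$. Hence $\mcl P$ is bounded on $H^1$. Fix $\bu\in X$, an $\R^n$-valued $g\in C_c^\infty(0,1)$, and a smooth $\chi$ supported in $[0,1)$ with $\chi(0)=0$ and $\chi'(0)=1$. The functions
\[
\bu_k(x,y):=\bu(x,y)+k^{-1}\chi(kx)g(y)
\]
lie in $X$ and converge to $\bu$ in $H^1$. Their normal derivatives differ from that of $\bu$ by $-g$ on the edge $x=0$, and agree with it elsewhere. By~\eqref{eq:green},
\[
\lim_{k\to\infty}F_\gamma(\mcl P,\bu_k)=F_\gamma(\mcl P,\bu)-2\int_0^1(\mcl P\bu)(0,y)^TA_{20}(0,y)g(y)\,dy .
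\]
This limit is at most $\delta\|\bu\|_{H^1}^2$ for every $g$. Since $A_{20}$ is invertible, $\mcl P\bu$ vanishes on the edge. The other edges are treated alike.

As $X$ is dense in $H_0^1$, it follows that $\mcl P$ preserves $H_0^1$. Thus $\ip{\mcl P\bu}{A\bu}=-a(\bu,\mcl P\bu)$ for all $\bu\in D(A)$. This expression is continuous in $H^1$, so the inequality extends from $X$ to $D(A)$. The last claim is Lemma~\ref{lem:diss}.
\end{proof}

\subsection{Certificates with a Residual}

An SDP solver satisfies equality constraints only up to a tolerance. Let $\Xi_d$ be the cone of positive PI operators of~\cite[Sec.~V]{JP22}. It contains every operator $\mcl Z_d^*M\mcl Z_d$ with $M\ge0$ a matrix. Here $\mcl Z_d$ stacks the finite-dimensional variables, viewed as constant functions, and the monomial PI operators of degree at most $d$.

\begin{defn}
A \emph{$\delta$-certificate} for $\gamma$, with bounds $(\epsilon,m)$, is a polynomial PI operator $\mcl P$ with $\|\mcl P\|\le m$ such that $\mcl P-\epsilon I\in\Xi_d$ and $\|\mcl Q_\gamma(\mcl P)+\mcl R\|\le\delta$, for some $d$ and some $\mcl R\in\Xi_d$.
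\end{defn}

\begin{prop}\label{prop:residual}
Let the PDE be strongly parabolic, with polynomial $B$ and $C$.
\begin{enumerate}
\item If $\gamma>\gL$, there are bounds $\epsilon,m>0$ with which a $\delta$-certificate exists for every $\delta>0$.
\item If $X$ is a core and $\delta$-certificates exist for every $\delta>0$ with fixed bounds, then $\gP\le\gamma$.
\end{enumerate}
\end{prop}

\begin{proof}
For 1, Theorem~\ref{thm:converse} provides a solution $\epsilon I+\sum_j\phi_j\otimes\phi_j$ of~\eqref{eq:lpi}. Replace each $\phi_j$ by a polynomial that is close in $H$. Since $\mcl T$ and $\mcl A$ are bounded, the resulting operator $\mcl P$ can be made to satisfy $\mcl Y:=\frac\delta2I-\mcl Q_\gamma(\mcl P)\ge0$, with $\|\mcl P\|$ bounded independently of $\delta$. Moreover, $\mcl P-\epsilon I\in\Xi_d$ for large $d$. Approximating the square root on the spectrum of $\mcl Y$, choose a real polynomial $q$ with $\|\mcl Y-q(\mcl Y)^2\|\le\delta/2$. Then $\mcl R:=q(\mcl Y)^2$ satisfies $\|\mcl Q_\gamma(\mcl P)+\mcl R\|\le\delta$.

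It remains to check that $\mcl R\in\Xi_d$ for large $d$. Write the polynomial PI operator $q(\mcl Y)$ in blocks $Z_{ij}$ on $\R^{n_z+n_w}\times H$. Let $\Pi$ be the orthogonal projection onto the range of $Z_{21}$, which is spanned by finitely many polynomials. The quadratic form of $\mcl R$ at $(\xi,\bv)$ is
\[
\|Z_{11}\xi+Z_{12}\bv\|^2+\|\Pi(Z_{21}\xi+Z_{22}\bv)\|^2+\|(I-\Pi)Z_{22}\bv\|^2 .
\]
The first two terms are sums of squares of scalar functionals with polynomial parameters, which we view as constant functions. All three are thus of the form $\|N\mcl Z_d(\xi,\bv)\|^2$ for a matrix $N$.

For 2, the certificates satisfy $\mcl Q_\gamma(\mcl P)\le\delta I$. As $\delta\to0$, they have a cluster point $\mcl P\ge\epsilon I$ in the weak operator topology, and $\mcl Q_\gamma(\mcl P)\le0$. Now apply Lemma~\ref{lem:diss}.
\end{proof}

When $\gL<\gP$, therefore, no fixed positive tolerance on the operator norm of the residual is safe at all degrees, even if $\mcl P$ is kept bounded and coercive. Proposition~\ref{prop:poly} suggests a remedy, namely to bound the residual by $\delta\|\mcl T\bv\|_{H^1}^2$. If uniformly bounded polynomial operators $\mcl P\ge0$ satisfy the inequality of that proposition with $\delta\to0$, then any weak cluster point satisfies $F_\gamma(\mcl P,\cdot)\le0$ on all of $D(A)$. Hence $\gP\le\gamma$, with no core assumption.

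\subsection{The Dual LPI}

In 1D, controller synthesis rests on the equivalence of a PIE and its dual, defined by $\{\mcl T^*,\mcl A^*,\mcl T^*C^*,B^*\}$~\cite{SDP}. The LPI for the dual PIE asks that
\begin{equation}\label{eq:dual}
2\ip{\mcl P\mcl T^*\phi}{\mcl A^*\phi}+\gamma^{-1}\|C\mcl T\mcl P\mcl T^*\phi\|^2+\gamma^{-1}\|B^*\phi\|^2\le0\qquad\text{for all }\phi\in H .
\end{equation}
Corner singularities affect this inequality in the opposite way, for polynomial and general $\mcl P$ alike.

\begin{prop}\label{prop:dual}
Suppose the PDE is well-posed and stable, and that for some $s>0$ the range of $(s-A)^{-1}B$ is not contained in $\bar X$. Then~\eqref{eq:dual} fails for every $\gamma>0$ and every bounded $\mcl P\ge0$.
\end{prop}

\begin{proof}
The subspace $(s-A)\bar X$ is closed and does not contain the range of $B$. Choose $\phi$ orthogonal to it with $B^*\phi\ne0$. Then $\mcl A^*\phi=s\mcl T^*\phi$. So the first two terms in~\eqref{eq:dual} are nonnegative, and the third is positive.
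\end{proof}

\section{Examples}\label{sec:examples}

\subsection{KISS Model}

We return to System~\eqref{eq:kiss}--\eqref{eq:sensor}. It is strongly parabolic, since $A_{20}=A_{02}=I$ and $A_{11}$ is skew-symmetric. Its transfer function is that of~\eqref{eq:kiss}, namely
\[
\sum_{j,k\text{ odd}}\frac{64}{\pi^4j^2k^2}\cdot\frac1{s-\lambda+\pi^2(j^2+k^2)} .
\]
Thus the system is stable with $0<\gP<\infty$ if $\lambda<2\pi^2$, and $\gP=\infty$ otherwise.

The combinations $u_\pm:=u_2\pm iu_3$ are governed by the scalar operators $L_{\pm\beta}$, where $L_\beta:=\Delta+i\beta\partial_x\partial_y$. Write $\beta=2\sinh(\ell/2)$, so that $|\beta|>\beta_c$ exactly when $|\ell|>\pi$. In Appendix~\ref{app:corner}, we compute the nonzero corner exponents of $L_\beta$ at the origin to be
\begin{equation}\label{eq:exponents}
\nu_j=\frac{2\pi j}{\pi+i\ell},\qquad \re\nu_j=\frac{2\pi^2j}{\pi^2+\ell^2},\qquad j\in\mathbb Z\setminus\{0\}.
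\end{equation}
We also prove the following lemma there. Roughly, it says that when $|\beta|>\beta_c$ and $|\sigma|$ is large, the equation $(\sigma-L_\beta)u=f$ has a solution in $\bar X$ only if $f$ nearly vanishes at the corner.

\begin{lem}\label{lem:corner}
Let $|\beta|>\beta_c$, and let $\bar X$ be the closure of $W_2\cap H_0^1$ in the graph norm of $L_\beta$. There is a constant $M$ and, for each $\sigma$ with $\re\sigma\ge1$, a bounded linear functional $E_\sigma$ on $L_2(\Omega;\C)$, such that
\begin{align}
|E_\sigma(f)-f(0,0)|&\le M|\sigma|^{-1/4}\|f\|_{C^{1/2}}&&\text{for all H\"older continuous }f\in C^{1/2}(\Omega),\label{eq:E1}\\
|E_\sigma((\sigma-L_\beta)u)|&\le M|\sigma|^{-2}\|u\|&&\text{for all }u\in\bar X .\label{eq:E2}
\end{align}
\end{lem}

\begin{thm}\label{thm:kiss}
Consider System~\eqref{eq:kiss}--\eqref{eq:sensor}.
\begin{enumerate}
\item If $|\beta|<\beta_c$, then $\gL=\gP$ for all $\lambda\in\R$ and $\kappa\ge0$.
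\item If $|\beta|>\beta_c$ and $\lambda<5\pi^2$, there is $\kappa_0$ such that, for all $\kappa\ge\kappa_0$, the LPI is strictly feasible at every $\gamma>0$. If also $\lambda<2\pi^2$, the dual LPI~\eqref{eq:dual} is infeasible at every $\gamma>0$.
\end{enumerate}
\end{thm}

\begin{proof}
For 1, the principal part decouples into $L_0$, $L_\beta$ and $L_{-\beta}$, and reflecting the square only changes the sign of $\beta$. By~\eqref{eq:exponents}, no corner has an exponent with $0<\re\nu\le1$. So $X$ is a core, and Corollary~\ref{cor:core} applies.

For 2, by Theorem~\ref{thm:collapse} and Proposition~\ref{prop:dual}, it suffices to verify~\eqref{eq:nozero}. Let $(u_1,u_2,u_3)\in\bar X$, $w\in\C$ and $\re s\ge0$ solve the equation there. Take $\kappa\ge1$ and $\sigma:=s+\kappa$. Then $u_\pm$ lie in the graph closures of $W_2\cap H_0^1$ for $L_{\pm\beta}$, and
\[
(s-\lambda-\Delta)u_1=w,\qquad(\sigma-L_{\pm\beta})u_\pm=u_1+w .
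\]
Below, implied constants depend only on $\beta$ and $\lambda$.

Let $\psi:=\sin(\pi x)\sin(\pi y)$. All other Dirichlet eigenvalues of $-\Delta$ are at least $5\pi^2>\lambda$. Hence
\[
u_1=a(\sigma+2\pi^2)\psi+wp
\]
for some $a\in\C$ and $p\in H^2\cap H_0^1$ with $\|p\|_{H^2}=O(1)$. In particular, $\|p\|_{C^{1/2}}=O(1)$ and $p(0,0)=0$. Let $E^\pm$ be the functionals of Lemma~\ref{lem:corner} for $\pm\beta$. By~\eqref{eq:E1},
\[
E^\pm(1+p)=1+O(|\sigma|^{-1/4}).
\]
Next, $(\sigma-L_{\pm\beta})\psi=(\sigma+2\pi^2)\psi\mp i\beta\pi^2\cos(\pi x)\cos(\pi y)$. Applying~\eqref{eq:E2} to $\psi$ and~\eqref{eq:E1} to the product of cosines gives
\[
(\sigma+2\pi^2)E^\pm(\psi)=\pm i\beta\pi^2+O(|\sigma|^{-1/4}).
\]
Finally, $L_{\pm\beta}$ is dissipative, so $\|u_\pm\|\le\|u_1+w\|=O(|\sigma||a|+|w|)$. By~\eqref{eq:E2}, we get $E^\pm(u_1+w)=O(|\sigma|^{-1})(|a|+|w|)$. Together, these estimates show that, for both signs,
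\[
|w\pm i\beta\pi^2a|=O(|\sigma|^{-1/4})(|a|+|w|).
\]
Since $|\sigma|\ge\kappa$, this forces $a=w=0$ when $\kappa$ is large. Then $u_1=0$ and $u_\pm=0$.
\end{proof}

For example, take $\beta=5$, $\lambda=20$ and $\kappa$ large. The gain is infinite, and yet by Proposition~\ref{prop:residual}, the SDP admits $\delta$-certificates for every $\gamma>0$ and every $\delta>0$. With $\lambda=19$ and $\kappa$ large, the primal LPI returns $0$ and the dual LPI returns $\infty$, for a stable system with finite, positive gain.

\subsection{A Clamped Plate}

Proposition~\ref{prop:poly} used that the storage operator is bounded on $H^1$. More recent tests admit Lyapunov functions that contain derivatives of the state. Specifically, exponential PIE to PDE stability follows~\cite[Lem.~8]{Peet26} from the existence of a PI operator $\mcl N$ and $\epsilon,\alpha>0$ with
\begin{equation}\label{eq:newlpi}
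\mcl N\mcl T=(\mcl N\mcl T)^*\ge\epsilon\mcl T^*\mcl T,\qquad\mcl N\mcl A+\mcl A^*\mcl N^*\le-\alpha\,\mcl N\mcl T .
\end{equation}
This notion of stability is the one tested for multivariate PDEs in~\cite{JP25}. We show that, for~\eqref{eq:newlpi}, polynomial kernels give no protection.

Let $\Delta_\rho:=\partial_x^2+2\rho\,\partial_x\partial_y+\partial_y^2$. This is the Laplacian of a parallelogram, written in coordinates on the square. Consider the scalar equation
\begin{equation}\label{eq:plate}
\dot u=-\Delta_\rho^2u+c(x,y)u,\qquad u=\partial_{\rm n}u=0\ \text{ on }\partial\Omega .
\end{equation}
For polynomial $c$, it belongs to the class of~\cite{JP25}. Here $X$ consists of the clamped functions in $W_4$, and $\mcl T=(\partial_x^4\partial_y^4)^{-1}$ is a polynomial PI operator. The generator is self-adjoint, with domain $D:=\{u\in H_0^2:\Delta_\rho^2u\in L_2\}$ and compact resolvent. The following lemma is proved in Appendix~\ref{app:plate}.

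\begin{lem}\label{lem:plate}
For $\rho\in[\sqrt3/2,1)$, there is a real polynomial $c_*$ such that the lowest eigenvalue of $\Delta_\rho^2-c_*$ is simple, with an eigenfunction that does not belong to $\bar X$.
\end{lem}

\begin{thm}\label{thm:plate}
For $\rho\in[\sqrt3/2,1)$, there is a real polynomial $c$ such that~\eqref{eq:plate} has an exponentially growing solution, while~\eqref{eq:newlpi} holds exactly with a polynomial PI operator $\mcl N$.
\end{thm}

\begin{proof}
Adding a constant to $c_*$, we may assume that $\Lambda:=\Delta_\rho^2-c_*$ has lowest eigenvalue $1$, with unit eigenfunction $\psi\notin\bar X$. Let $\mu_2>1$ be the next eigenvalue. The closed subspace $\Lambda\bar X$ does not contain $\psi=\Lambda\psi$. So there is $\vartheta<1$ with $\ip{f}{\psi}^2\le\vartheta\|f\|^2$ for all $f\in\Lambda\bar X$. For $u\in X$ and $f=\Lambda u$, the spectral theorem gives
\[
\ip{u}{\Lambda u}=\ip{f}{\Lambda^{-1}f}\le\bigl[\mu_2^{-1}+(1-\mu_2^{-1})\vartheta\bigr]\|f\|^2=:k^{-1}\|\Lambda u\|^2,\qquad\text{where }k>1 .
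\]
Choose $\mu\in(1,k)$ and set $c:=c_*+\mu$, so that $A=\mu-\Lambda$. Then $e^{(\mu-1)t}\psi$ solves~\eqref{eq:plate}. On the other hand, for all $u\in X$,
\[
\ip{\Lambda u}{u}\ge\|u\|^2,\qquad 2\ip{\Lambda u}{Au}\le-2(k-\mu)\ip{\Lambda u}{u}.
\]
This is~\eqref{eq:newlpi} with $\mcl N=(\Lambda\mcl T)^*$, $\epsilon=1$ and $\alpha=2(k-\mu)$.
\end{proof}

The false Lyapunov function here is simply the energy $\ip{u}{\Lambda u}$. The best constant $k$ is the lowest eigenvalue of the abstract buckling problem for $\Lambda$ on $X$. That problem is known to describe the Krein--von Neumann extension~\cite{AGMST}, whereas the PDE is governed by the Friedrichs extension.

\section{Conclusion}

In this paper, it was shown that, under a G\aa rding-type condition, the $L_2$-gain LPI computes the least gain among the stable systems that share a PIE. For stable, strongly parabolic Dirichlet problems on a square, it bounds the gain of the PDE for all inputs and outputs exactly when the domain of the PIE is a core. Corner singularities can make it certify every gain for an unstable system. For this class, exact polynomial certificates were shown to be valid, and a residual measure was given that keeps approximate certificates valid in the limit.

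Two matters are left open. We have not estimated the degree at which a given solver tolerance admits a false certificate, and we have run no numerical tests. We also do not know whether a false solution of~\eqref{eq:newlpi} can lie exactly in a sum-of-squares cone.

\appendix

\section{Corner Exponents and Proof of Lemma~\ref{lem:corner}}\label{app:corner}

Let $Q:=(0,\infty)^2$, $r^2:=x^2+y^2$, $b:=e^{\ell/2}$ and $k:=4+\beta^2$. Then $\beta=b-1/b$ and $\sqrt k=b+1/b$. Define
\[
\zeta:=x+iy/b,\qquad\eta:=x-iby,\qquad\text{so that}\qquad\zeta\eta=r^2-i\beta xy .
\]
A direct computation gives $L_\beta[f(\zeta,\eta)]=k\,\partial_\zeta\partial_\eta f$ for analytic $f$. We use principal branches throughout.

The solutions of $L_\beta u=0$ on $Q$ that are homogeneous of degree $\nu\ne0$ form a two-dimensional space, spanned by $\zeta^\nu$ and $\eta^\nu$. Those vanishing on $y=0$ are multiples of $\zeta^\nu-\eta^\nu$. On $x=0$, we have $\log\zeta-\log\eta=i(\pi+i\ell)$. So this function vanishes there exactly when $\nu(\pi+i\ell)\in2\pi\mathbb Z$, which proves~\eqref{eq:exponents}.

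\begin{proof}[Proof of Lemma~\ref{lem:corner}]
Let $\nu:=\nu_1$ and $\nu_r:=\re\nu$. By assumption, $0<\nu_r<1$. Below, $M$ and $c$ denote positive constants that depend only on $\beta$.

\emph{A self-similar solution.} Define
\[
h(\tau):=\tau^{-1-\nu}(\zeta^\nu-\eta^\nu)\exp\Bigl(-\frac{\zeta\eta}{k\tau}\Bigr).
\]
This function vanishes on $\partial Q$. Both $\partial_\tau h$ and $k\,\partial_\zeta\partial_\eta h$ equal $[-(1+\nu)/\tau+\zeta\eta/(k\tau^2)]h$, so $\partial_\tau h=L_\beta h$. Fix $\theta_0>0$ so small that $\re(\zeta\eta/\tau)\ge cr^2/|\tau|$ for $|\arg\tau|\le\theta_0$. For such $\tau$, we have $|h|\le M|\tau|^{-1-\nu_r}r^{\nu_r}e^{-cr^2/|\tau|}$. Therefore
\begin{equation}\label{eq:hbounds}
\|h(\tau)\|_{L_2(Q)}\le M|\tau|^{-(1+\nu_r)/2},\qquad\int_Qr^j|h(\tau)|\le M|\tau|^{(j-\nu_r)/2}\quad(0\le j\le2).
\end{equation}

\emph{Its mass is nonzero.} By scaling and analyticity, $\int_Qh(\tau)=m\tau^{-\nu/2}$, where $m:=\int_Qh(1)$. To compute $m$, put $y=\xi x$. Let $q(\xi)$ and $\omega(\xi)$ be the values of $\zeta\eta$ and $\log\zeta-\log\eta$ at $(1,\xi)$. Then $d\omega=i\sqrt k\,d\xi/q$, and $\nu\omega$ runs from $0$ to $2\pi i$. Integrating first in $x$, we obtain
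\[
m=\tfrac12\Gamma(1+\tfrac\nu2)k^{1+\nu/2}\int_0^\infty2\sinh\bigl(\tfrac{\nu\omega}2\bigr)\frac{d\xi}{q}
=\frac{4i}{\nu}\,\Gamma(1+\tfrac\nu2)\,k^{(1+\nu)/2}\ne0 .
\]

\emph{The functional.} For $\re\sigma\ge1$, let $\Upsilon$ be the ray $\arg\tau=-\theta_0$ if $\im\sigma\ge0$, and the ray $\arg\tau=\theta_0$ otherwise. Then $\re(\sigma\tau)\ge c|\sigma||\tau|$ on $\Upsilon$. Define
\[
\phi_\sigma:=\int_\Upsilon e^{-\sigma\tau}h(\tau)\,d\tau .
\]
Since $\nu_r<1$, the first bound in~\eqref{eq:hbounds} shows that $\phi_\sigma\in L_2(Q)$. Moreover,
\begin{equation}\label{eq:mass}
m_\sigma:=\int_Q\phi_\sigma=m\,\Gamma(1-\tfrac\nu2)\,\sigma^{\nu/2-1},\qquad|m_\sigma|\ge c|\sigma|^{\nu_r/2-1},\qquad\int_Qr^{1/2}|\phi_\sigma|\le M|\sigma|^{\nu_r/2-5/4}.
\end{equation}
Let $\chi$ be smooth, with $\chi=1$ for $r\le1/3$ and $\chi=0$ for $r\ge2/3$. Set
\[
E_\sigma(f):=m_\sigma^{-1}\int_\Omega\chi\phi_\sigma f .
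\]
With $\chi f$ extended by zero, we have $|\chi f-f(0,0)|\le Mr^{1/2}\|f\|_{C^{1/2}}$ on $Q$. Hence~\eqref{eq:E1} follows from~\eqref{eq:mass}.

\emph{Proof of~\eqref{eq:E2}.} Both sides are continuous in the graph norm, so we may assume that $u\in W_2\cap H_0^1$. Then $\partial_x\partial_yu$ is bounded, so $|u|/r^2$ is bounded. By~\eqref{eq:hbounds}, the function $J(\tau):=\int_\Omega\chi h(\tau)u$ tends to zero as $\tau\to0$ along $\Upsilon$.

Since $\nu_r>0$, we have $\chi h(\tau)\in H_0^1$. Also, $L_\beta(\chi h)=\chi\,\partial_\tau h+g(\tau)$, where $g(\tau)$ is supported in $1/3\le r\le2/3$. There, $h$ and its gradient are exponentially small as $\tau\to0$ and bounded as $\tau\to\infty$. So $\|g(\tau)\|\le M|\tau|^2$ on $\Upsilon$. The bilinear form of $L_\beta$ on $H_0^1$, taken without complex conjugation, is symmetric. Therefore
\[
\int_\Omega\chi h(\tau)\,(\sigma-L_\beta)u=\sigma J(\tau)-J'(\tau)-\int_\Omega g(\tau)u .
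\]
Multiply by $e^{-\sigma\tau}$ and integrate over $\Upsilon$. The terms in $J$ form the derivative of $-e^{-\sigma\tau}J$, which vanishes at both ends. The remaining term is at most $M|\sigma|^{-3}\|u\|$ in modulus. Dividing by $|m_\sigma|\ge c|\sigma|^{-1}$ gives~\eqref{eq:E2}.
\end{proof}

\section{Proof of Lemma~\ref{lem:plate}}\label{app:plate}

The closure $\bar X$ in $D$ does not depend on the bounded potential $c$. Write $\Lambda_c:=\Delta_\rho^2-c$.

\emph{The space $X$ is not a core.} We use the classical corner solutions of the clamped plate; see~\cite{BR}. A linear change of variables turns $\Delta_\rho$ into the Laplacian, and the corner at the origin into a wedge $|\theta|<\omega/2$, with $\omega=\arccos(-\rho)\in[5\pi/6,\pi)$. The function $\sin(\nu\omega)+\nu\sin\omega$ is positive at $\nu=1$. At $\nu=3\pi/(2\omega)\le9/5$, it is at most $-1/10$. So it has a root $\nu\in(1,2)$. For this root, define
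\[
\phi:=r^{1-\nu}\Bigl[\cos\tfrac{(\nu+1)\omega}2\cos\bigl((\nu-1)\theta\bigr)-\cos\tfrac{(\nu-1)\omega}2\cos\bigl((\nu+1)\theta\bigr)\Bigr].
\]
This function is biharmonic and clamped on both edges. It is nonzero, since $0<(\nu-1)\omega<\pi$.

Let $\chi$ be a smooth cutoff equal to $1$ near the corner. Then $\chi\phi\in L_2\setminus H^2$, and $g:=\Delta_\rho^2(\chi\phi)$, computed in the interior, is bounded. Any polynomial $u\in X$ is divisible by $x^2y^2$. In Green's formula for $\chi\phi$ and $u$, the terms on a small arc of radius $r$ are therefore $O(r^{3-\nu})$. It follows that
\[
\ip{\chi\phi}{\Lambda_0u}=\ip{g}{u}.
\]
Such polynomials are dense in $X$ for the $W_4$ norm, because $\mcl T$ maps polynomials to polynomials. If $X$ were a core, the identity would hold on all of $D$. Self-adjointness would then give $\chi\phi\in D\subset H^2$, a contradiction.

\emph{Making the lowest eigenvalue simple.} Let $\psi_1,\dots,\psi_p$ be an orthonormal basis of the lowest eigenspace of $\Lambda_0$. These functions are continuous. Approximating a point mass at a point where they do not all vanish, we find a polynomial $c_1$ for which the matrix $[\int_\Omega c_1\psi_i\psi_j]$ has a simple largest eigenvalue. By first-order perturbation theory~\cite[Ch.~VII]{Kato}, the lowest eigenvalue of $\Lambda_{tc_1}$ is simple for small $t>0$. Fix such a potential $c_2=tc_1$, with lowest eigenpair $(\mu,\psi)$. If $\psi\notin\bar X$, take $c_*=c_2$.

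\emph{Making the eigenfunction singular.} Suppose instead that $\psi\in\bar X$. The operator $\Lambda_{c_2}-\mu$ maps $D$ onto $\psi^\perp$, and its kernel lies in the proper closed subspace $\bar X$. So $(\Lambda_{c_2}-\mu)\bar X$ is a proper closed subspace of $\psi^\perp$. Choose a nonzero $\varphi\in\psi^\perp$ orthogonal to it. By interior analytic regularity, $\psi\ne0$ almost everywhere. Hence there is a polynomial $c_3$ with $\int_\Omega c_3\psi\varphi\ne0$.

For small $t$, the lowest eigenvalue of $\Lambda_{c_2+tc_3}$ remains simple, and the eigenpair $(\mu(t),\psi(t))\in\R\times D$ is analytic in $t$. Differentiating at $t=0$ gives
\[
(\Lambda_{c_2}-\mu)\psi'(0)=(c_3+\mu'(0))\psi .
\]
The right-hand side is not orthogonal to $\varphi$, so $\psi'(0)\notin\bar X$. Since $\bar X$ is closed and contains $\psi(0)$, we conclude that $\psi(t)\notin\bar X$ for all small $t\ne0$. Taking $c_*=c_2+tc_3$ completes the proof. \qed

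\end{document}
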